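# Splitting on Edge Variables Is Futile: On Branch-and-Cut for the Linear Ordering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds on branch-and-cut for the linear ordering problem. The algorithm starts from any linear relaxation of size at most $\exp(n^\delta)$ that is fixed before the instance, together with all $k$-fence and $k$-Möbius ladder constraints. Extended formulations are allowed. It may branch on the order of any two vertices. It may also use arbitrary split disjunctions and split cuts, provided that they involve only the variables of the edges of the input graph. We show that for every $\epsilon>0$ there is a $\delta>0$ such that, on some instance, $\exp(n^\delta)$ branchings and cuts are needed to certify a bound within a factor $2-\epsilon$ of the optimum. In the cycle formulation all variables are edge variables, so there the disjunctions and cuts are unrestricted. We also show that, starting from the standard relaxation, such proofs of polynomial size leave a gap of $\Omega(\log n/\log\log n)$ for minimum feedback arc set.

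## 1 Introduction

In the *linear ordering* or *maximum acyclic subgraph* problem, we must arrange the vertices of a directed graph in a line so that as many edges as possible point forward. Every edge points forward in a given ordering or in its reverse. The number of edges is therefore an upper bound that is at most twice the optimum. Can polyhedral methods always certify something better?

The cutting plane algorithm of Grötschel, Jünger, and Reinelt [12] adds facets to a standard linear program and then branches. Newman and Vempala [17] examined the first of these steps. They showed that the integrality gap stays at 2 after adding all fences and small Möbius ladders, and that it is at least $33/17$ with all Möbius ladders. Charikar, Makarychev, and Makarychev [5] later obtained a gap of $2-\epsilon$ for $n^\delta$ levels of the Sherali–Adams hierarchy. Beating the factor 2 is also hard under the Unique Games Conjecture [13], a proof of which has recently been announced [19].

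These results give no unconditional limit on a solver that looks at the instance and then chooses general cuts and disjunctions. Lower bounds on the number of *rounds* of cuts are known for several approximation problems [3, 22], but many rounds do not force an exponential number of cuts [6]. Exponential lower bounds on *size* are known for cutting planes [20, 8, 15] and for general branch-and-bound [7, 10]. They concern infeasible systems such as clique-coloring formulas and random formulas, and they do not give the approximation threshold of an optimization problem.

In this paper, we show that the factor 2 survives both steps. For any starting relaxation of size $\exp(n^\delta)$ there is an instance on which branch-and-cut needs size $\exp(n^\delta)$ to beat $2-\epsilon$. There is no limit on the coefficients, on the rank of the cuts, or on the time spent finding them. We know of no earlier unconditional superpolynomial size bound for this task, even for Chvátal–Gomory cuts applied to the cycle formulation.

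Our model, described in Section 2, has one restriction. The variable of a pair that is not an edge may appear in the starting relaxation and may be branched on. It may not appear in a general disjunction or cut. We do not know whether this restriction can be removed.

In Section 3, we show that for every small relaxation there is a graph on which it contains a box of nearly perfect fractional solutions, even after a few vertices are ordered arbitrarily. In Section 4, we show that such boxes force large proofs. That argument starts from the trivial approximation itself. It divides the edges into two acyclic halves, and shows that a short proof would locate a directed cycle in random perturbations of the two halves.

We use several known techniques: the sparse random graphs of [1], the local Gaussians of [5], the passage from local distributions to arbitrary linear programs [4, 11, 16], the binary search interpolation of Gläser and Pfetsch [10], and bottleneck counting [14] for triangles [9, 23]. We prove the versions that we need. The two parts are connected by Lemma 11, which handles *every* inequality valid for the starting relaxation, however large its support.

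## 2 Relaxations and Branch-and-Cut

In this section, we define the model and state the two lower bounds.

### 2.1 Relaxations

Let $V$ be a set of $n$ vertices. An ordering is identified with the vector that has $x_{ij}=1$ if $i$ precedes $j$, and $x_{ij}=0$ otherwise. A *relaxation* is a polytope $Q$ that contains all orderings and satisfies $x_{ij}\ge0$ and $x_{ij}+x_{ji}=1$. It has *size* at most $R$ if it is a linear image of a polyhedron given by $R$ inequalities and any number of equations. For a directed graph $G=(V,E)$, the objective is $x(E)=\sum_{e\in E}x_e$.

As in [17], $\mathrm{LP}_2$ is the relaxation with the constraints $x_{ij}+x_{jk}+x_{ki}\le2$. The cycle formulation $\mathrm{LP}_1$ has variables $x_e\in[0,1]$ for $e\in E$ only, and requires $x(C)\le|C|-1$ for every directed cycle $C$. Every point of $\mathrm{LP}_2$ satisfies these constraints [17, Lemma 1].

Take distinct vertices $a_1,b_1,\dots,a_h,b_h$ and the edges $(b_i,a_i)$. Adding all $(a_i,b_j)$ with $i\ne j$ gives an *$h$-fence*, with the constraint $\sum_e(1-x_e)\ge h-1$. For odd $h\ge3$, adding instead all $(a_i,b_{i\pm1})$, with indices modulo $h$, gives an *$h$-Möbius ladder*, with the constraint $\sum_e(1-x_e)\ge(h+1)/2$. All orderings satisfy both. We write $Q^+$ for $Q$ with these constraints added for every $h$.

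### 2.2 Branch-and-Cut Proofs

A *branch-and-cut proof* from $Q$ is a rooted tree with a polytope at each node and $Q$ at the root. Each internal node performs one of three steps.

1. *Pair branching.* For any two vertices $i,j$, one child adds $x_{ij}=1$ and the other adds $x_{ji}=1$.
2. *Split branching.* For any $a\in\mathbb Z^E$ and $b\in\mathbb Z$, one child adds $a\cdot x\le b$ and the other adds $a\cdot x\ge b+1$.
3. *Cutting.* A single child adds an inequality $c\cdot x\le\beta$ with $c\in\mathbb Z^E$. It must be valid for both polytopes that some branching at this node would produce.

The tree *proves the bound $\tau$* if every point of every leaf polytope has $x(E)<\tau$. Its *size* is its number of nodes.

Step 3 includes all Chvátal–Gomory, split, and lift-and-project cuts in the edge variables. Any proof from $\mathrm{LP}_1$ by split branchings and split cuts is also a proof from $\mathrm{LP}_2$.

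Cuts can be eliminated in a standard way (see [2]). Branch on $c\cdot x\le\lfloor\beta\rfloor$ versus $c\cdot x\ge\lfloor\beta\rfloor+1$, and close the second child with the branching that justified the cut. This adds two empty leaves and only shrinks the later polytopes. So a proof of size $S$ gives a proof with no cuts and at most $2S$ leaves.

### 2.3 The Lower Bounds

**Theorem 1.** *For every $\epsilon>0$ there are $\delta>0$ and $d$ such that the following holds for all large $n$. Let $Q$ be a relaxation on $n$ vertices of size at most $\exp(n^\delta)$. Then there is a directed graph on these vertices, with $m>0$ edges and degree at most $d$, such that*

*(i) no ordering has more than $(\frac12+\epsilon)m$ forward edges, and*

*(ii) every branch-and-cut proof of the bound $(1-\epsilon)m$ from $Q^+$, in the sense of Section 2.2, has size at least $\exp(n^\delta)$.*

For example, $Q$ may be level $n^{\delta/2}$ of the Sherali–Adams hierarchy. The graph must depend on $Q$, since otherwise $Q$ could contain the desired bound as a constraint. Its edges lie on $n^{\Omega_\epsilon(1)}$ of the vertices.

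A proof of the bound $(1-1/t)m$ certifies that every feedback arc set has more than $m/t$ edges.

**Theorem 2.** *There is a $c>0$ such that for all large $n$, some directed graph of bounded degree with $n$ vertices and $m>0$ edges has the following properties. Every feedback arc set has at least $m/4$ edges. For $1\le t\le c\ln n/\ln\ln n$, every branch-and-cut proof of the bound $(1-1/t)m$ from $\mathrm{LP}_2$, in the sense of Section 2.2, has size at least $\exp(n^{c/t})$.*

Thus proofs of polynomial size leave a gap of $\Omega(\log n/\log\log n)$ for feedback arc set. With no cuts or branching at all, the gap is already $O(\log n\log\log n)$ by Seymour's theorem [21].

## 3 Flexible Relaxations

In this section, we construct the graph and the fractional solutions. Paths and cycles ignore edge directions unless they are called directed.

### 3.1 The Hard Graph

**Lemma 1.** *For every $\epsilon>0$ there are $d$ and $c_0>0$ with the following property. For every large even $\nu$, there are a multiple $\ell$ of 4 with $c_0\ln\nu\le\ell\le\ln\nu$, and an oriented bipartite graph $G$ with $\nu$ vertices, $m\ge\nu$ edges and degree at most $d$, such that*

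*(i) every cycle has length more than $2\ell$;*

*(ii) any $v\le\sqrt\nu$ vertices span at most $(1+\frac1{2\ell})v$ edges;*

*(iii) no ordering has more than $(\frac12+\epsilon)m$ forward edges.*

*Proof.* Let $t$ be a large integer, $\lambda=t^3$ and $d=\lambda^2$. Let $\ell$ be the largest multiple of 4 with $(4\lambda)^{2\ell}\le\nu^{1/6}$. Take two sides of size $\nu/2$. Join each pair from opposite sides independently with probability $\lambda/\nu$, in a uniformly random direction.

For $v\le\sqrt\nu$, put $j=\lfloor v/2\ell\rfloor+1$. The expected number of $v$-sets spanning at least $v+j$ edges is at most
$$\Big(\frac{e\nu}{v}\Big)^v\Big(\frac{e\lambda v}{2\nu}\Big)^{v+j}\le(4\lambda)^v\nu^{-j/3}\le\nu^{-j/6}.$$
Each $j$ arises from at most $2\ell$ values of $v$, so (ii) holds with probability $1-o(1)$.

Fix a map $f$ from the vertices to $\{1,\dots,t\}$ whose classes have size at most $2\nu/t$. The number of edges $(i,j)$ with $f(i)\le f(j)$ has mean at most $\lambda\nu(\frac18+\frac1t)$. By the Chernoff bound, it exceeds $\lambda\nu(\frac18+\frac2t)$ with probability at most $e^{-t\nu}$. There are at most $t^\nu$ such maps, and cutting an ordering into $t$ nearly equal intervals gives one of them. So with probability $1-o(1)$, no ordering has more than $\lambda\nu(\frac18+\frac2t)$ forward edges. With probability $1-o(1)$ there are also at least $\lambda\nu(\frac14-\frac1t)$ edges in all.

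Delete all edges at vertices of degree more than $d$, and one edge from each cycle of length at most $2\ell$. The expected number of deletions is at most $\nu/4+2\lambda^{2\ell}$, so with probability at least $1/2$ there are at most $\nu$. Then $m\ge\lambda\nu(\frac14-\frac2t)$, and (iii) follows for large $t$. □

From now on $G$ is this graph, possibly with isolated vertices added. A vertex set $U$ is *closed* if it contains every path of length at most $\ell$ whose ends lie in $U$. Intersections of closed sets are closed, so every set $W$ has a smallest closed superset $\mathrm{cl}(W)$. An edge is *inside* $U$ if both of its ends are in $U$.

**Lemma 2.** *(i) If $5\ell|W|\le\sqrt\nu$, then $|\mathrm{cl}(W)|\le3\ell|W|$.*

*(ii) Let $U$ be closed, and add to $G$ any edges inside $U$. Every cycle of length at least 3 that is not contained in $U$ has a subpath of length $\ell$ with no edge inside $U$.*

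*Proof.* (i) Let $s=|W|\ge1$. While the current set is not closed, add a path of length between 2 and $\ell$ that meets it exactly in its ends. After $j$ steps the set has $v\le s+j(\ell-1)$ vertices and spans at least $v-s+j$ edges. For $j\le3s+1$ we have $v\le\sqrt\nu$, so Lemma 1(ii) gives $j-s\le v/2\ell\le(s+j)/2$. Hence the process stops with $j\le3s$.

(ii) If the cycle has at most one vertex in $U$, then it is a cycle of $G$ and Lemma 1(i) applies. Otherwise it contains a path between two vertices of $U$ whose interior is nonempty and outside $U$. This path is longer than $\ell$. □

### 3.2 Boxes, Fences, and Ladders

Fix $0<p<1/11$ and put
$$r=\frac{p}{4(d+1)}.$$
A *restriction* declares each vertex *front*, *live*, or *back*. Front vertices come first and back vertices come last, each group in a fixed order. This determines $x_{ij}$ unless both $i$ and $j$ are live. In a *random restriction*, the vertices independently receive the three states with probabilities $p/2$, $1-p$, and $p/2$. An edge is *live* if both of its ends are live. Closures are always taken in the whole of $G$.

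Fix a restriction. A *pinning* is a closed set $U$ with an ordering $\sigma$ of its live vertices. A point *respects* the pinning if it agrees with the restriction and with $\sigma$. The *free* edges are the live edges that are not inside $U$.

A relaxation is *$k$-flexible* for the restriction if the following holds for every pinning with $|U|\le k$: every assignment of values in $[1-p-r,\,1-p+r]$ to the free edges extends to a point of the relaxation that respects the pinning.

It is enough to find one point for each pinning. An *anchor* is a point that respects the pinning and has $x_e\ge1-r$ on every free edge.

**Lemma 3.** *If a relaxation $Q$ contains an anchor for every pinning with $|U|\le k$, then it is $k$-flexible. If $Q$ also satisfies the $h$-fence constraints for $h<1+4/p$, then it stays $k$-flexible when all fence constraints are added.*

*Proof.* Fix a pinning and an anchor $x^0$. All orderings in this proof follow the restriction and keep the live vertices of $U$ together as one item, ordered by $\sigma$. Every other live vertex is an item by itself. Let $x^1$ be the average of these orderings.

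By König's theorem, the free edges that avoid $U$ can be divided into $d$ matchings. The remaining free edges form a star whose center is the item $U$. Since $U$ is closed and $G$ has no short cycles, the leaves of this star are distinct and pairwise non-adjacent.

Let numbers $|\Delta_e|\le\frac1{2(d+1)}$ be given for the free edges. Choose one of the $d+1$ classes uniformly. Make each of its edges $e$ forward with probability $\frac12+(d+1)\Delta_e$, order each component of the class accordingly, and arrange the components in uniformly random order. Every other free edge joins two different components. So the mean $x^2$ of this random ordering has $x^2_e=\frac12+\Delta_e$ on the free edges.

The point $x=(1-2p)x^0+px^1+px^2$ lies in $Q$ and respects the pinning. On a free edge,
$$x_e=1-p-(1-2p)(1-x^0_e)+p\Delta_e .$$
Here $p\Delta_e$ ranges over $[-2r,2r]$, which proves flexibility.

Now we check that $x$ satisfies every $h$-fence constraint, by induction on $h$. We may assume $h\ge1+4/p$. If some vertex of the fence is not live, then one vertex precedes all the others or follows all the others. One of its fence edges has value 0. Deleting its pair $a_i,b_i$ leaves an $(h-1)$-fence, and we are done by induction.

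Otherwise, let $j$ be the number of pairs $a_i,b_i$ that are not contained in $U$. The remaining pairs form a fence ordered by $\sigma$, which contributes at least $h-j-1$ to $\sum_e(1-x_e)$. At least $j(h-1)/2$ edges of the fence have an end outside $U$. Each of them has $1-x_e\ge p/2$ because of the term $px^1$, so together they contribute at least $j$. □

**Lemma 4.** *Some relaxation of size $O(n^6)$ satisfies all Möbius ladder constraints.*

*Proof.* Require a distribution on the orderings of each set of at most six vertices, with consistent marginals and with pair marginals $x$. The sets $\{a_1,b_1,a_i,b_i,a_{i+1},b_{i+1}\}$, for $2\le i<h$, cover the edges of a ladder. Sample their orderings one after another, each conditioned on the four vertices shared with the previous set. At each step, insert the two new vertices into the ordering built so far. In the resulting random ordering, each ladder edge $e$ is forward with probability $x_e$. □

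**Lemma 5.** *If $r\ge1/\ell$, then $\mathrm{LP}_2$ contains an anchor for every restriction and every pinning.*

*Proof.* Assign the values given by the restriction and by $\sigma$. Give each free edge the value $1-r$ and its reverse the value $r$. Every directed cycle of assigned pairs has total value at least 1. This is clear for 2-cycles. A cycle that lies in $U$ or has a vertex that is not live contains a pair of value 1. For all other cycles it follows from Lemma 2(ii).

As in [17], we extend the assignment using shortest paths. Take an unassigned pair $i,j$, and let $\alpha_{ij}$ be the least value of a directed path from $i$ to $j$, or $\infty$ if there is none. Since $\alpha_{ij}+\alpha_{ji}\ge1$, we can choose $x_{ij}\in[0,1]$ with $1-\alpha_{ji}\le x_{ij}\le\alpha_{ij}$. Setting $x_{ji}=1-x_{ij}$ preserves the property. Once all pairs are assigned, the property for 3-cycles gives the constraints of $\mathrm{LP}_2$. □

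### 3.3 Arbitrary Relaxations

We now find anchors in any small relaxation. In this subsection $\epsilon$ and $p$ are constants, and $\nu$ is large. Fix a power of two $q\ge6/r$, and call $0,\dots,q-1$ *labels*. A *$\kappa$-local distribution* consists of a distribution on the labelings of each set of at most $\kappa$ vertices, with consistent marginals. We write $\tilde{\mathbb E}$ for its expectations. The next lemma adapts the construction of [5] to a pinned set.

**Lemma 6.** *There is a constant $0<\gamma<1/2$ such that the following holds with $\kappa=\lfloor\nu^\gamma\rfloor$. For every closed $U$ with $|U|\le\kappa$, there is a $\kappa$-local distribution on the $\nu$ vertices of $G$ such that*

*(i) each labeling of a set $I$ with $|I|\le\kappa$ has probability at least $q^{-|I|-1}$;*

*(ii) along each edge not inside $U$, the label strictly increases with probability at least $1-3/q$. This remains true if the label of an end in $U$ is read from any fixed vertex of $U$.*

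*Proof.* Delete the edges inside $U$ and identify the vertices of $U$, if there are any. The resulting graph $H$ has no cycle of length at most $\ell$. So two vertices are joined by at most one path of length at most $\ell/2$.

Let $\omega=e^{2\pi\sqrt{-1}/q}$, and let $\rho<1$ be a constant chosen below. If such a path from $i$ to $j$ has $f$ forward and $g$ backward edges, put $K_{ji}=\rho^{f+g}\omega^{f-g}$. If there is no such path, put $K_{ji}=0$. The matrix $K$ is Hermitian with unit diagonal.

Let $X$ be a set of at most $\kappa$ vertices of $H$, and let $T$ be the image in $H$ of $\mathrm{cl}(X\cup U)$. Then $|T|\le6\ell\kappa$, and $T$ contains all paths of length at most $\ell/2$ between vertices of $X$. Keep each edge inside $T$ independently with probability $\rho$. A path of length $\ell/2$ survives with probability at most $\eta=(6\ell\kappa)^2\rho^{\ell/2}$. If one does, put $K'=0$. Otherwise the surviving edges form a forest. In that case put $K'_{ji}=\omega^{f-g}$ when $i$ and $j$ lie in one tree, counting $f$ and $g$ along the tree path, and put $K'_{ji}=0$ when they do not.

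The matrix $K'$ is positive semidefinite, with one block of rank one for each tree. On $X$, the entries of $\mathbb EK'$ and $K$ differ by at most $\eta$. For small $\gamma$ we have $\kappa\eta\le1-\rho$. Hence $K+(1-\rho)\mathrm{Id}$ is positive semidefinite on $X$.

Let $(\zeta_i)_{i\in X}$ be the circularly symmetric complex Gaussian with this covariance. Give $i$ the label $\lfloor q\arg(\zeta_i)/2\pi\rfloor$, where $\arg\in[0,2\pi)$. These distributions are consistent, and each label is uniform. For an edge $(i,j)$, the law of $(\zeta_i,\zeta_j)$ depends only on $q$ and $\rho$, and $\mathbb E|\zeta_j-\omega\zeta_i|^2=4(1-\rho)$. Choose $\rho$ so close to 1 that the label increases by 1 modulo $q$ with probability at least $1-1/q$. It then strictly increases with probability at least $1-2/q$.

Give every vertex of $U$ the label of its image in $H$. Finally, mix in independent uniform labels with weight $1/q$. □

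We hide $G$ in a larger vertex set. Let $M=\nu^{2\log_2q+12}$, and suppose $V\supseteq[\nu]\times[M]$. Each $\phi\in[M]^\nu$ gives a copy $G_\phi$ of $G$, in which vertex $i$ is placed at $(i,\phi_i)$ and all other vertices are isolated. A labeling $\Theta$ of $[\nu]\times[M]$ then induces a labeling $\Theta_\phi$ of $G$.

Write labels as strings of $\log_2q$ bits. The *support* of a Fourier character $\chi$ is the set of vertices on whose labels it depends. Given a local distribution from Lemma 6, define
$$D=\sum_{|\mathrm{supp}\,\chi|\le\kappa}\tilde{\mathbb E}[\chi]\,\chi .$$
Then $|D|\le(q\nu)^\kappa$. Under uniform labels, $\mathbb E[Df]=\tilde{\mathbb E}f$ whenever $f$ depends on at most $\kappa$ labels.

The next lemma follows the method of [11, 16]. It uses the hypercontractive inequality: a polynomial $f$ of degree at most $j$ in uniform bits satisfies $\|f\|_t\le(t-1)^{j/2}\|f\|_2$ for $t\ge2$ [18, Chapter 9].

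**Lemma 7.** *For independent uniform $\phi$ and $\Theta$, and any sets $A$ and $B$,*
$$\mathbb E\big[1_A(\phi)\,1_B(\Theta)\,D(\Theta_\phi)\big]\ge-\nu^{-\kappa}.$$

*Proof.* We remove parts from $A$ as long as the remainder has density more than $M^{-\kappa/4}$. Take a maximal $I\subseteq[\nu]$ such that some value of $\phi_I$ has probability at least $M^{-|I|/2}$ in the remainder. Remove the part $P$ with that value. Its density is at most $M^{-|I|}$ and more than $M^{-\kappa/4-|I|/2}$, so $|I|<\kappa/2$. By maximality, for every nonempty $J$ disjoint from $I$, each value of $\phi_J$ has probability at most $M^{-|J|/2}$ in $P$.

Fix a part $P$, and condition on the labels of the vertices $(i,\phi_i)$ for $i\in I$. Then $D=\sum_\chi d_\chi\chi$, summed over characters supported outside $I$. The constant term $d_1$ is $q^{|I|}$ times the local probability of the fixed labels, so $d_1\ge1/q$.

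Let $\chi$ have support of size $j$. If $j\le\kappa-|I|$, then $d_\chi/d_1$ is a conditional expectation of $\chi$, so $|d_\chi|\le d_1$. Otherwise $j>|I|$ and $|d_\chi|\le q^{|I|}$. In both cases $|d_\chi|\le q^jd_1$.

The function $\Theta\mapsto\mathbb E_{\phi\in P}\,\chi(\Theta_\phi)$ has degree at most $j\log_2q$. Its squared 2-norm is the collision probability of $\phi$ on the support of $\chi$, which is at most $M^{-j/2}$. Its $\nu$-norm is therefore at most $\nu^{-3j}$. There are at most $(q\nu)^j$ characters with support of size $j$, so
$$\mathbb E_{\phi\in P}\,D(\Theta_\phi)=d_1\big(1+h(\Theta)\big),\qquad\|h\|_\nu\le\sum_{j\ge1}(q^2\nu^{-2})^j\le\tfrac12 .$$
By Markov's inequality, this average is negative with probability at most $2^{-\nu}$. The parts and the final remainder together contribute at least $-(2^{-\nu}+M^{-\kappa/4})(q\nu)^\kappa\ge-\nu^{-\kappa}$. □

**Lemma 8.** *Let $Q$ be a relaxation on $V$ of size at most $R$. Fix a restriction, and let $k\le\kappa$. For all but a fraction*
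$$(2n+1)^k\cdot2(R+1)\nu^{-\kappa}/r$$
*of the choices of $\phi$, the relaxation $Q$ contains an anchor for every pinning of $G_\phi$ with $|U|\le k$.*

*Proof.* Fix $U$, $\sigma$, and a subset $U'\subseteq U$. There are at most $(2n+1)^k$ choices. Let $A$ be the set of $\phi$ for which $U\cap\{(i,\phi_i):i\in[\nu]\}=U'$ and $(U,\sigma)$ is a pinning of $G_\phi$ with no anchor in $Q$. Suppose that $A$ is nonempty. Then $U'$ is the copy of a fixed closed set of $G$. Take $D$ from Lemma 6 for this set.

Let $F$ be the face of $Q$ consisting of the points that respect the pinning. It does not depend on $\phi$. For each $\Theta$, define an ordering $x(\Theta)\in F$ by sorting the live vertices by label, with ties broken in a fixed way. The live vertices of $U$ form one item, ordered by $\sigma$, which takes the label of a fixed vertex of $U'$. Any label left undefined is 0.

For $\phi\in A$, the minimax theorem gives a probability vector $c_\phi$ on the free edges with $c_\phi\cdot x\le1-r$ on $F$. Put $f(\phi,\Theta)=1-r-c_\phi\cdot x(\Theta)$, which lies in $[0,1]$. The direction of each free edge depends on two labels of $\Theta_\phi$. So Lemma 6(ii) gives
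$$\mathbb E_\Theta\big[f(\phi,\Theta)D(\Theta_\phi)\big]\le3/q-r\le-r/2 .$$

Fix a preimage of each $x(\Theta)$ in the polyhedron that describes $Q$. The face $F$ is obtained by adding equations to this description. By Farkas' lemma, as in [24], $f$ is a nonnegative combination of the constant 1 and the slacks of the $R$ inequalities:
$$f(\phi,\Theta)=\sum_{t=0}^R\lambda_t(\phi)s_t(\Theta).$$
Since $f\le1$, we can rescale each nonzero term so that both factors take values in $[0,1]$. Each term is then an average of products of indicator functions. Lemma 7 gives $\mathbb E[1_AfD]\ge-(R+1)\nu^{-\kappa}$. Hence $A$ has density at most $2(R+1)\nu^{-\kappa}/r$. □

## 4 Lower Bounds on Proof Size

In this section, we show that flexibility forces large proofs. Let $w$ be a positive integer, put $k=9\ell w$, and assume
$$15\ell w\le\sqrt\nu,\qquad dk\le pm,\qquad\nu(2d)^\ell p^{\ell/4}\le\tfrac14,\qquad8k^2(1-p)^{\ell/4}\le1.\tag{1}$$

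**Theorem 3.** *Assume (1), and let $Q$ be $k$-flexible for a random restriction with probability at least $3/4$. If a branch-and-cut proof of the bound $\tau=(1-11p)m$ from $Q$ has size $S$, then*
$$\ln(2S)\ge\frac{c_1r^2w}{(1+\ln w)\ln m},$$
*where $c_1>0$ is an absolute constant.*

By Section 2.2, it suffices to prove this for a proof with no cuts and $S$ leaves. We first remove most pair branchings. We then turn the tree into a sequence of simple steps, and finally show that any such sequence is long.

### 4.1 Pair Branchings

Call a leaf *bad* for a restriction if the restriction contradicts none of the pair constraints on its path, and those between live vertices touch at least $w$ vertices.

**Lemma 9.** *A leaf is bad for a random restriction with probability at most $8e^{-pw/16}$.*

*Proof.* Independently color each vertex red or blue at random. Let $X$ count the blue vertices that share a pair constraint with a live red vertex. Fix a restriction for which the leaf is bad. Each of the touched vertices is counted with probability at least $1/4$, so $X\ge w/8$ with probability at least $1/8$.

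Now condition instead on the colors and on the states of the red vertices. Each of the $X$ blue vertices independently takes a state that contradicts one of its constraints with probability at least $p/2$. So the probability that the leaf is bad and $X\ge w/8$ is at most $(1-p/2)^{w/8}$. □

If $S>e^{pw/16}/32$, then Theorem 3 holds. Otherwise, with probability at least $3/4$ no leaf is bad. By Markov's inequality, with probability at least $3/4$ there are at least $(1-8p)m$ live edges. Fix a restriction that has both properties and for which $Q$ is $k$-flexible.

Substitute the values of the restriction in all split branchings. At each pair branching that it decides, keep only the consistent child. We regard the remaining pair constraints on a path as a set $\Pi$ of extra directed edges between live vertices. This set touches at most $w$ vertices.

Let $Q_\Pi$ consist of the points of $Q$ that agree with the restriction, satisfy $\Pi$, and have $x(E)\ge\tau$. At a leaf, no point of $Q_\Pi$ satisfies all the split inequalities on the path.

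### 4.2 From Trees to Derivations

Let $V_1$ and $V_2$ be the sides of $G$. Let $E_1$ be the set of live edges directed from $V_1$ to $V_2$, and $E_2$ the set of those directed from $V_2$ to $V_1$. We write a 0/1 vector on the live edges as $x=(y,z)$, with $y\in\{0,1\}^{E_1}$ and $z\in\{0,1\}^{E_2}$. We split linear forms accordingly, as $a\cdot x=a\cdot y+a\cdot z$. Probabilities refer to independent coordinates, each equal to 1 with probability $1-p$.

Let $Y$ be the set of $y$ that have at most $\ell/4$ zeros on every path of length $\ell$, and define $Z$ likewise. There are at most $\nu d^\ell$ such paths. So by (1), both sets have probability at least $3/4$.

A *gate* is a function $g$ from the disjoint union of $Y$ and $Z$ to a totally ordered set. Its *triangle* is
$$T(g)=\{(y,z)\in Y\times Z:\ g(y)>g(z)\}.$$
A tuple of gates is again a gate, ordered lexicographically.

A *derivation* is a sequence of lines $(g,\Pi)$, where $\Pi$ is a set of directed edges on at most $w$ live vertices. Each line must satisfy one of the following rules.

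- **(A)** $T(g)\subseteq\{x:c\cdot x\le\beta\}$, where $c$ is supported on the live edges and $c\cdot x>\beta$ on all of $Q_\Pi$.
- **(B)** $T(g)\subseteq T(g_1)\cup T(g_2)$, for earlier lines $(g_1,\Pi_1)$ and $(g_2,\Pi_2)$ with $\Pi_1,\Pi_2\subseteq\Pi$.
- **(C)** $T(g)\subseteq T(g_1)\cap T(g_2)$, for earlier lines $(g_1,\Pi\cup\{(i,j)\})$ and $(g_2,\Pi\cup\{(j,i)\})$.

The derivation is *complete* if it contains a line $(g,\emptyset)$ with $T(g)=Y\times Z$.

The next lemma is a form of the interpolation theorem of Gläser and Pfetsch [10]. The binary search on the smaller subtree is theirs.

**Lemma 10.** *There is a complete derivation with at most $4S^{1+\mu}$ lines, where $\mu=\log_2(4m+4)$.*

*Proof.* Consider a node whose path carries the pair constraints $\Pi$ and the inequalities $a_i\cdot x\le b_i$ for $1\le i\le h$. Note that $h<S$. Given real-valued gates $\alpha_1,\dots,\alpha_h$, call $y$ *obedient* if $a_i\cdot y\le\alpha_i(y)$ for all $i$. Call $z$ *obedient* if $\alpha_i(z)\le b_i-a_i\cdot z$ for all $i$.

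We prove the following claim by induction on the number $s$ of leaves below the node.

*Suppose that a gate $\pi$ and all the gates $(\pi,\alpha_i)$ have been derived with subsets of $\Pi$. Then in at most $f(s)=3Ss^\mu$ further lines we can derive $((\pi,g),\Pi)$, where $g$ is a 0/1 gate that equals 1 on all obedient $y$ and 0 on all obedient $z$.*

At the root every input is obedient, and a constant $\pi$ follows from (A) with $c=0$ and $\beta=-1$. So the claim implies the lemma.

**Case 1: A Leaf.** By Farkas' lemma there are $\lambda_i\ge0$ such that $c=\sum\lambda_ia_i$ and $\beta=\sum\lambda_ib_i$ satisfy $c\cdot x>\beta$ on $Q_\Pi$. Rule (A) gives the gate $g_0$ with $g_0(y)=(\beta-c\cdot y,1)$ and $g_0(z)=(c\cdot z,0)$. Its triangle consists exactly of the pairs with $c\cdot x\le\beta$.

Put $\alpha=\sum\lambda_i\alpha_i$, and derive $(\pi,\alpha)$ by (B), one term at a time. Let $g(y)=1$ if and only if $c\cdot y\le\alpha(y)$. Let $g(z)=0$ if and only if $\alpha(z)\le\beta-c\cdot z$. This gate has the required values on obedient inputs. If $g(y)>g(z)$ and $\alpha(y)\le\alpha(z)$, then $c\cdot x\le\beta$. Hence $T(\pi,g)\subseteq T(\pi,\alpha)\cup T(g_0)$, and (B) applies. We have used at most $h+3\le3S$ lines.

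**Case 2: A Pair Branching.** Obtain $g_1$ and $g_2$ from the two children. Let $g$ be their minimum on $Y$ and their maximum on $Z$. Then $(\pi,g)$ follows by (C).

**Case 3: A Split Branching.** Let the children have $s_1\le s_2$ leaves. After a change of sign if needed, the smaller child adds $a\cdot x\le b$ and the larger adds $-a\cdot x\le-b-1$. Put $B=m+1$. Choose integers $v_1<\dots<v_{2^B}$ that include all values of $a\cdot y$. Choose the last so large that $a\cdot z\ge b+1-v_{2^B}$ for all $z$.

Each input performs a binary search, starting from the interval $[0,2^B]$. Suppose that $\pi_{j-1}=(\pi,g_1,\dots,g_{j-1})$ has been derived, where $\pi_0=\pi$. The bits $g_1,\dots,g_{j-1}$ of an input determine its current interval. Let $u$ be the midpoint, and put $\alpha_{h+1}=v_u$. Then
$$T(\pi_{j-1},\alpha_{h+1})=T(\pi_{j-1}),\qquad T(\pi_{j-1},\alpha_i)\subseteq T(\pi_{j-1})\cup T(\pi,\alpha_i)\quad(i\le h).$$
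So after at most $S$ lines we can apply the claim to the smaller child, with $\pi_{j-1}$ in place of $\pi$. This gives $g_j$ and derives $\pi_j$. An input with $g_j=1$ moves the upper end of its interval to $u$. An input with $g_j=0$ moves the lower end to $u$.

After $B$ rounds, each input has an interval $[J-1,J]$. For an obedient $y$, the outcome 0 at $u$ implies $a\cdot y>v_u$. Since $a\cdot y$ is one of the listed values, we get $a\cdot y\ge v_J$, also when $J=1$. For an obedient $z$, the outcome 1 at $u$ implies $v_u>b-a\cdot z$. By integrality we get $a\cdot z\ge b+1-v_J$, also when $J=2^B$.

Thus, with $\alpha'=-v_J$ for the new inequality, obedient inputs remain obedient at the larger child. Moreover, $\alpha'$ is an increasing function of the string $(g_1,\dots,g_B)$. So $T(\pi,\alpha')=T(\pi_B)$, and one line derives $(\pi,\alpha')$. Applying the claim once to the larger child gives $g$.

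In Cases 2 and 3, with $s_1\le s_2$, the number of lines is at most
$$B\big(S+f(s_1)\big)+1+f(s_2)\le3Bf(s_1)+f(s_2)\le f(s_1+s_2).$$
The last step uses $(s_1+s_2)^\mu-s_2^\mu\ge(2^\mu-1)s_1^\mu$ and $2^\mu=4B$. □

### 4.3 Narrow Triangles

For $x=(y,z)$, let $G(x,\Pi)$ be the directed graph consisting of the live edges with $x_e=1$, the reverses of those with $x_e=0$, and the edges of $\Pi$.

Consider a directed path of $G(x,\emptyset)$ of length $\ell$. It takes $\ell/2$ steps from $V_1$ to $V_2$. Each of them is an edge of $E_1$ with $y_e=1$, or a reversed edge of $E_2$ with $z_e=0$. This gives the following observation, which also holds with the two sides exchanged.

(∗) *If $z\in Z$, then the path traverses at least $\ell/4$ edges of $E_1$ in their original direction.*

Fix a line $(g,\Pi)$ and sets $Y'\subseteq Y$ and $Z'\subseteq Z$. A vertex set $W$ *covers* $y\in Y'$ if $G((y,z),\Pi)$ has a directed cycle within $W$ for every $z\in Z'$ with $(y,z)\in T(g)$. Covers of $z\in Z'$ are defined symmetrically. The line is *$k$-narrow* on $Y'\times Z'$ if every element of $Y'$ and of $Z'$ has a cover of size at most $k$. This property is preserved when $Y'$ and $Z'$ shrink. Put
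$$\eta=\exp\Big(-\frac{r^2w}{2(1+\ln w)}\Big),$$
and note that $\eta\ge2^{-w}$.

**Lemma 11.** *A line given by (A) becomes $k$-narrow after sets of probability at most $\eta$ are removed from $Y$ and from $Z$.*

*Proof.* Let $U_0=\mathrm{cl}(V(\Pi))$, where $V(\Pi)$ is the set of vertices touched by $\Pi$. For $0\le t<w$, let $F_t$ be the set of live edges not inside $U_t$, and let $L_t=\sum_{e\in F_t}|c_e|$. Obtain $U_{t+1}$ by adding the ends of an edge of $F_t$ with the largest $|c_e|$ and taking the closure. Each $U_t$ is the closure of at most $3w$ vertices, so $|U_t|\le k$.

We show that after the removals, every $x$ has an index $t<w$ with
$$\sum_{e\in F_t}c_e\big(x_e-(1-p)\big)\ge-rL_t.\tag{2}$$
This is clear if some $L_t$ is 0. Otherwise define
$$\gamma_e=c_e\sum_{t<w:\ e\in F_t}\frac1{L_t},\qquad\text{so that}\qquad\sum_e|\gamma_e|=w.$$
Let $t^*<w$ be the last index with $e\in F_{t^*}$. For $t\le t^*$, the set $F_t$ contains $e$ and the edges chosen at steps $t,\dots,t^*-1$. These edges are distinct, and their coefficients are at least $|c_e|$ in absolute value. Hence $L_t\ge(t^*-t+1)|c_e|$, which gives $|\gamma_e|\le1+\ln w$ and $\sum_e\gamma_e^2\le w(1+\ln w)$.

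By Hoeffding's inequality, $\sum_{e\in E_1}\gamma_e(y_e-(1-p))<-rw/2$ with probability at most $\eta$. Remove these $y$, and the corresponding $z$. For every remaining $x$,
$$\sum_{t<w}\frac1{L_t}\sum_{e\in F_t}c_e\big(x_e-(1-p)\big)=\sum_e\gamma_e\big(x_e-(1-p)\big)\ge-rw.$$
So (2) holds for some $t$.

Suppose that $G(x,\Pi)$ has no directed cycle within $U_w$. Pin $U_t$ by a topological ordering of $G(x,\Pi)$ on its live vertices. By flexibility, some $x'\in Q$ respects this pinning and has $x'_e=1-p-r\,\mathrm{sign}(c_e)$ on $F_t$. It satisfies $\Pi$, and
$$x'(E)\ge(1-2p)\big((1-8p)m-dk\big)\ge\tau .$$
So $x'\in Q_\Pi$. It agrees with $x$ on the live edges inside $U_t$, and hence (2) gives $c\cdot x\ge c\cdot x'>\beta$. Thus $x\notin T(g)$. It follows that $U_w$ covers every remaining input. □

**Lemma 12.** *A line that is $2k$-narrow on $Y'\times Z'$ becomes $k$-narrow after sets of probability at most $2^{-w}$ are removed from $Y'$ and from $Z'$.*

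*Proof.* Let $Y^*$ be the set of $y\in Y'$ with no cover of size at most $k$. By symmetry, it suffices to show $\Pr[Y^*]\le2^{-w}$. We prove the following by downward induction on $j\le w$.

*Let $U$ be the closure of $V(\Pi)$ and at most $2j$ other vertices. Conditioned on any values of $y$ inside $U$, the probability of $Y^*$ is at most $2^{j-w}$.*

This is trivial for $j=w$, and the case $j=0$ is what we need. Let $j<w$, and fix the values of $y$ inside $U$. Among the $z\in Z'$ that create no directed cycle within $U$ together with these values and $\Pi$, choose $z^*$ with the least $g(z^*)$. If there is no such $z$, then $U$ covers every $y$ in question. Since $|U|\le k$, the probability is then 0.

Let $y\in Y^*$ have the fixed values. Since $U$ does not cover $y$, some $z\in Z'$ with $g(y)>g(z)$ creates no directed cycle within $U$. Therefore $g(y)>g(z^*)$.

Let $W$ be a cover of $z^*$ of size at most $2k$. Then $G((y,z^*),\Pi)$ has a directed cycle within $W$, and this cycle is not contained in $U$. By Lemma 2(ii), it has a directed subpath of length $\ell$ with no edge inside $U$. By (∗), this subpath traverses at least $\ell/4$ edges of $E_1$ in their original direction, and $y$ equals 1 on all of them.

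The set $W$ depends on $y$ only through the fixed values. A path of length $\ell$ is determined by its ends, so there are at most $4k^2$ candidates for the subpath. For each candidate, $y$ has the required values with conditional probability at most $(1-p)^{\ell/4}$. This event is determined by the values inside the closure of $U$ and the two ends, so the induction hypothesis applies to that closure. The conditional probability of $Y^*$ is thus at most
$$4k^2(1-p)^{\ell/4}\,2^{j+1-w}\le2^{j-w}.\qquad\square$$

*Proof of Theorem 3.* Process the derivation of Lemma 10 in order, keeping all processed lines $k$-narrow on the current $Y'\times Z'$. Lines given by (A) are handled by Lemma 11.

A line given by (B) or (C) is $2k$-narrow, since the union $W$ of the two earlier covers is a cover. For (B) this is immediate. For (C), note that if $G(x,\Pi)$ is acyclic on $W$, then it stays acyclic on $W$ after adding one of $(i,j)$ and $(j,i)$. Lemma 12 then makes the line $k$-narrow.

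Each line removes probability at most $\eta$ from each side. Suppose there are at most $1/(4\eta)$ lines. Then the final $Y'$ and $Z'$ have probability at least $1/2$. Fix $z\in Z'$, and let $W$ be its cover for the line $(g,\emptyset)$ with $T(g)=Y\times Z$. For every $y\in Y'$, the graph $G((y,z),\emptyset)$ has a directed cycle within $W$, and so a directed path of length $\ell$ within $W$. By (∗) and (1),
$$\Pr[Y']\le k^2(1-p)^{\ell/4}\le\tfrac18,$$
which is a contradiction. Hence $4S^{1+\mu}>1/(4\eta)$, and the theorem follows by taking logarithms. □

### 4.4 Proofs of the Main Theorems

*Proof of Theorem 1.* We may assume $\epsilon<1$. Take $d$ and $c_0$ from Lemma 1. Choose a constant $p\le\epsilon/11$ so small that the third condition of (1) holds for large $\nu$. This fixes $r$, $q$, and $\gamma$. Let $\nu$ be the largest even integer with $\nu M\le n$, so that $\nu=n^{\Omega_\epsilon(1)}$. Put $w=\lfloor\nu^{\gamma'}\rfloor$, where the constant $0<\gamma'<\gamma$ is so small that the other conditions of (1) hold. Then $k\ln n=o(\kappa)$.

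Let $Q_1$ be the intersection of $Q$, the relaxation of Lemma 4, and the $h$-fence constraints for $h<1+4/p$. Its size is at most $\exp(n^\delta)+n^{O_\epsilon(1)}$, which is at most $2^\kappa$ for small $\delta$. By Lemma 8, for every restriction, at least $3/4$ of the $\phi$ have anchors in $Q_1$ for all pinnings with $|U|\le k$. By averaging, some fixed $\phi$ has this property for a random restriction with probability at least $3/4$. By Lemmas 3 and 4, $Q^+$ is $k$-flexible for these restrictions.

The graph $G_\phi$ satisfies (i) by Lemma 1. A proof of the bound $(1-\epsilon)m$ also proves the bound $(1-11p)m$. By Theorem 3, its size is at least $\exp(\nu^{\gamma'/2})$ for large $n$. This is at least $\exp(n^\delta)$ for small $\delta$. □

*Proof of Theorem 2.* Use Lemma 1 with $\epsilon=1/4$ and with $\nu\in\{n-1,n\}$ even. Every feedback arc set then has at least $m/4$ edges. A proof for one value of $t$ is also a proof for all larger values. So, after decreasing $c$, we may assume that $t$ exceeds a large constant.

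Put $p=1/(11t)$ and $w=\lfloor e^{p\ell/16}\rfloor$. If $c$ is small, the upper bound on $t$ gives $(\ln n)^{10}\le w\le\nu^{1/16}$ and $r\ge1/\ell$. The conditions (1) then hold for large $n$. By Lemmas 3 and 5, $\mathrm{LP}_2$ is $k$-flexible for every restriction. Theorem 3 gives $\ln(2S)=\Omega(w/\ln^4n)$. Hence $\ln S\ge\sqrt w\ge n^{c/t}$ for small $c$ and large $n$. □
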